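\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bw}{P_{\mathrm{bw}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The bandwidth ratio needed for a given range of the uncertain control gain in linear active disturbance rejection control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear active disturbance rejection control (ADRC) tolerates a wide interval of constant control gains when the observer bandwidth tends to infinity. This paper asks how much bandwidth such an interval needs. For a chain of $n\geq2$ integrators, let $\Lambda$ be the ratio of the largest to the smallest modulus of the poles assigned by the observer and the feedback. Let $\kappa$ be the ratio of the endpoints of the stable gain interval around the nominal gain. For $n=2$, the maximum of $\kappa$ over all tunings is found in closed form for every $\Lambda$, and the usual bandwidth parameterization attains it. For all $n\geq2$, the least $\Lambda$ that permits a given $\kappa$ is determined up to absolute constant factors. If $\kappa\geq2$ and lightly damped poles are admitted, it is $n^2\sqrt\kappa$ for odd $n$ and $n^2\sqrt\kappa+\kappa$ for even $n$. With real poles it is $n^2\kappa$. For fixed $\Lambda$, the interval shrinks exponentially in $n$ under every tuning, and the best exponential rate for real poles is found exactly.
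\end{abstract}

\section{Introduction}

The gain with which an actuator acts on a plant is seldom known exactly. Active disturbance rejection control (ADRC) \cite{Han} includes the resulting error in a total disturbance, estimates this disturbance with an extended state observer (ESO), and cancels it. Its linear version is usually tuned by the bandwidth parameterization \cite{Gao}, which places the feedback poles at $-\omega_c$ and the observer poles at $-\omega_o$.

A gain error feeds the cancelling signal back into the quantity being estimated, so only some gains can be tolerated. Sufficient ranges were given in \cite{FK,XH}. For disturbance observers, Shim and Jo \cite{SJ} obtained an almost necessary and sufficient condition in terms of a polynomial describing the fast dynamics. Chen, Huang and Zhao \cite{CHZ} gave the Hurwitz property of such a polynomial as the necessary and sufficient condition for ADRC to track arbitrarily well. Under the bandwidth parameterization, their range contains every gain between zero and twice the nominal value, whatever the order $n$ of the plant. They also proposed to enlarge it by lowering the last coefficient of the ESO.

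These conditions let the observer be as fast as necessary. In an implementation, sampling and noise limit the fastest pole, and the required settling time limits the slowest. Finite bandwidths have been examined through simulation and transfer functions \cite{Herbst1,Herbst2}, and the time constant of a disturbance observer is optimized in \cite{KC}. The classical theory of optimal gain margin \cite{Tan,KT}, reviewed in \cite{Wu}, leaves the controller order free and gives an unlimited margin for an integrator chain when only stability is required. These works leave the following question unanswered.

\emph{How large a range of the control gain can any tuning of ADRC tolerate, if the ratio of its fastest pole to its slowest pole is given?}

The paper studies this question for linear ADRC and constant gains. Its contributions are the following.

(i). For second-order systems, the largest ratio of tolerable gains is found exactly. The bandwidth parameterization is optimal among all tunings, so the tuning law of \cite{CHZ} cannot increase this ratio at a given bandwidth ratio.

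(ii). For every $n\geq2$, lower bounds on the bandwidth ratio are proved, and explicit tunings match them up to absolute constants. Any fixed percentage of gain error needs a bandwidth ratio of order $n^2$. For wide ranges the answer depends on the parity of $n$.

(iii). Among tunings with real poles, the bandwidth parameterization needs the least bandwidth ratio up to an absolute constant. At a fixed bandwidth ratio, its range also has the best exponential rate in $n$ within this class.

Section II formulates the problem and Section III states the results. Section IV evaluates them for second-order systems, and Section V concludes. All proofs are in the Appendix.

\section{Problem Formulation}

As in \cite{CHZ}, the plant is
\begin{equation}\label{plant}
\left\{\begin{aligned}
&\dot x_i=x_{i+1},\quad 1\leq i<n,\\
&\dot x_n=(\bar b+b_\delta)u+g,\qquad y=x_1,
\end{aligned}\right.
\end{equation}
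where $\bar b\neq0$ is the nominal gain, $b_\delta$ is an unknown constant, and $g$ collects the other uncertainties. Put $\rho=1+b_\delta/\bar b$. The linear ADRC is
\begin{equation}\label{adrc}
\left\{\begin{aligned}
&\dot{\hat x}_i=\hat x_{i+1}+l_i(y-\hat x_1),\quad 1\leq i<n,\\
&\dot{\hat x}_n=\hat f+\bar bu+l_n(y-\hat x_1),\\
&\dot{\hat f}=l_{n+1}(y-\hat x_1),\\
&\bar bu=-\hat f-k_1\hat x_1-\dots-k_n\hat x_n .
\end{aligned}\right.
\end{equation}
The reference signal and the initial waiting time of \cite{CHZ} are omitted, because they affect only forcing terms and initial values. The gains are any real numbers that make
\[
P_K=s^n+\sum_{i=1}^nk_is^{i-1},\quad P_L=s^{n+1}+\sum_{i=1}^{n+1}l_is^{n+1-i}
\]
Hurwitz. The product
\[
P(s)=P_KP_L=\prod_{i=1}^{2n+1}(s+p_i)=\sum_{j=0}^{2n+1}a_js^j
\]
is called a \emph{tuning}, and the $-p_i$ are its poles. Every monic real Hurwitz polynomial of degree $2n+1$ is a tuning, since it has real factors of degrees $n$ and $n+1$. Define
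\begin{equation}\label{Prho}
P^-=\sum_{j\leq n}a_js^j,\quad P^+=P-P^-,\quad P_\rho=P^++\rho P^- .
\end{equation}

\begin{Lemma}\label{Lchar}
Let $g$ depend on time only. Then the characteristic polynomial of (\ref{plant})--(\ref{adrc}) is $P_\rho$. If $P_\rho$ is not Hurwitz, then $y$ is unbounded for zero initial values and some disturbance $g=\cos\Omega t$ with $\Omega\geq0$.
\end{Lemma}

\begin{Definition}
The \emph{tolerable range} $I(P)=(\rho_-,\rho_+)$ is the largest interval containing $1$ on which $P_\rho$ is Hurwitz. The \emph{gain ratio} and the \emph{bandwidth ratio} of $P$ are
\[
\kappa(P)=\frac{\rho_+}{\rho_-},\qquad \Lambda(P)=\frac{\max_i|p_i|}{\min_i|p_i|}.
\]
\end{Definition}

The range is measured by a ratio because the designer chooses $\bar b$. An interval $[b_1,b_2]$ of positive gains fits into $\bar b\,I(P)$ for some $\bar b$ exactly when $b_2/b_1<\kappa(P)$. After a change of time scale, the bandwidth parameterization with $\omega_o/\omega_c=\Lambda\geq1$ is
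\[
\bw(s)=(s+1)^n(s+\Lambda)^{n+1}.
\]
For $n=1$, Routh's test gives $I(P)=(0,\infty)$ for every tuning. From now on, $n\geq2$.

\begin{Remark}
Sinusoids belong to the uncertainty class of \cite{CHZ}. By Lemma~\ref{Lchar}, the limits proved below therefore also restrict designs for that class. The constructions assert only that $P_\rho$ is Hurwitz.
\end{Remark}

\begin{Remark}
With $l_i=\phi_i\omega_o^i$, the condition of \cite{CHZ} is that $s^{n+1}+\phi_1s^n+\dots+\phi_ns+\rho\phi_{n+1}$ be Hurwitz. For the bandwidth parameterization, this polynomial is $(s+1)^{n+1}+\rho-1$, and the condition reads
\begin{equation}\label{limit}
0<\rho<1+\sec^{n+1}\frac{\pi}{n+1}.
\end{equation}
\end{Remark}

\section{Theoretical results}

\subsection{The exact maximum for second-order systems}

\begin{Theorem}\label{T1}
Let $n=2$ and $\Lambda\geq1$. Among all tunings with $\Lambda(P)\leq\Lambda$, with real or complex poles, $\bw$ has the largest gain ratio. This maximum $\kappa^*>1$ is given by
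\begin{equation}\label{exact}
\sqrt{\kappa^*}+\frac1{\sqrt{\kappa^*}}
=\frac{1}{\sqrt{6z+13}}\Big(6z+14-\frac{36(z+2)^2}{3z^2+24z+40}\Big),
\end{equation}
where $z=\Lambda+1/\Lambda$. In particular, $\kappa^*=6\Lambda-11+O(1/\Lambda)$.
\end{Theorem}

Thus, at a given bandwidth ratio, a retuning that multiplies the upper end of $I(\bw)$ by some factor multiplies the lower end by at least the same factor.

\subsection{Limits for systems of any order}

\begin{Theorem}\label{T2}
Let $n\geq2$, and let $P$ be a tuning with $\Lambda(P)\leq\Lambda$.

(a). In all cases,
\begin{equation}\label{ua}
\kappa(P)\leq\coth^4\frac{n+1}{42\sqrt\Lambda}.
\end{equation}

(b). If $n$ is even, then
\begin{equation}\label{ub}
\kappa(P)\leq\Big(\frac{2n+1}{n-1}\Big)^2\Lambda .
\end{equation}

(c). If the poles of $P$ are real, then
\begin{equation}\label{uc}
\kappa(P)\leq4+\frac{25(\Lambda+3)}{4(n-1)^2}.
\end{equation}
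\end{Theorem}

Only the poles assigned by the designer are constrained here. For $\rho\neq1$, nothing beyond stability is required. By (\ref{ua}), the range contracts to the point $\rho=1$ whenever $\Lambda/n^2\to0$, although the limiting range (\ref{limit}) always contains $(0,2]$.

Part (a) rests on the next statement. It covers strictly proper linear controllers $-N/(sD)$ of any order, provided that the closed-loop poles are constrained for all gains. Its proof uses the conformal mapping idea of \cite{Tan,KT}.

\begin{Proposition}\label{P1}
Let $D,N$ be real polynomials with $\deg N\leq\deg D$, and let $0<\rho_1<\rho_2$ and $R\geq1$. Suppose that $s^{n+1}D+\rho N$ is Hurwitz, with all root moduli in $[1/R,R]$, for every $\rho\in[\rho_1,\rho_2]$. Then
\[
\frac{\rho_2}{\rho_1}\leq\coth^4\Big(\frac{2(n+1)}{3\sqrt3}\arctan\frac1R\Big).
\]
\end{Proposition}

\subsection{Tunings that match the limits}

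\begin{Theorem}\label{T3}
Let $n\geq2$ and $\kappa_0>1$.

(a). For every $\Lambda\geq1$,
\[
\kappa(\bw)\geq\coth^2\frac{n+1}{\sqrt\Lambda}.
\]

(b). If $n$ is odd and $\Lambda>(n+1)^2\sqrt{\kappa_0}/4$, some tuning has $\kappa(P)\geq\kappa_0$ and $\Lambda(P)\leq\Lambda$.

(c). If $n$ is even, some tuning has $\kappa(P)\geq\kappa_0$ and $\Lambda(P)\leq8n^2\sqrt{\kappa_0}+128\kappa_0$.
\end{Theorem}

\begin{Corollary}\label{C1}
Let $n\geq2$ and $\kappa_0>1$. In each class of Table~\ref{tab1}, the infimum of $\Lambda(P)$ subject to $\kappa(P)\geq\kappa_0$ lies between two positive multiples of the listed expression. The two factors are independent of $n$ and $\kappa_0$.
\end{Corollary}

\begin{table}[t]
\centering\footnotesize
\caption{Order of the least bandwidth ratio, with $\ell=\ln\frac{2}{\kappa_0-1}$.}
\label{tab1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Class of tunings & $1<\kappa_0\leq2$ & $\kappa_0\geq2$\\
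\hline
All, $n$ odd & $1+n^2/\ell^2$ & $n^2\sqrt{\kappa_0}$\\
All, $n$ even & $1+n^2/\ell^2$ & $n^2\sqrt{\kappa_0}+\kappa_0$\\
Real poles & $1+n^2/\ell^2$ & $n^2\kappa_0$\\
Bandwidth parameterization & $1+n^2/\ell^2$ & $n^2\kappa_0$\\
\hline
\end{tabular}
\end{table}

For fixed $n$ and large $\Lambda$, the best gain ratio therefore grows like $\Lambda^2$ if $n$ is odd, but only like $\Lambda$ if $n$ is even. In particular, the optimality in Theorem~\ref{T1} fails for $n=3$.

\begin{Remark}
The tunings in Theorem~\ref{T3}(b),(c) are built from Chebyshev polynomials. They choose the feedback as well as the observer, and their poles can be very lightly damped. They show that Theorem~\ref{T2} has the right order and are not proposed for applications. The constants are not optimized, and the exact maximum for $n\geq3$ is not determined.
\end{Remark}

For real poles, the exponential rate of contraction can be identified.

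\begin{Theorem}\label{T4}
Let $n\geq2$, $\Lambda\geq1$ and $q=(1+\Lambda)/(1+\sqrt\Lambda)^2$. Then $I(\bw)$ contains all $\rho$ with $|\rho-1|<q^n/3$. Conversely, if $P$ has real poles and $\Lambda(P)\leq\Lambda$, every $\rho\in I(P)$ satisfies
\begin{equation}\label{rate}
|\rho-1|\leq115\,n^4q^n\max\{1,\rho\}.
\end{equation}
\end{Theorem}

Hence, for fixed $\Lambda$, $(\kappa-1)^{1/n}\to q$ both for $\bw$ and for the best tunings with real poles. For $\Lambda=10$, $q\approx0.635$.

\section{Numerical example}

Let $n=2$. The endpoints of $I(P)$ are the roots of the quadratic (\ref{quad}) in the Appendix, from which the numbers below are evaluated. Table~\ref{tab2} lists the ranges of $\bw$. Its last column is the range $b_\delta/\bar b\in(-1,8)$ of \cite{CHZ}. By Theorem~\ref{T1}, no tuning improves its last row.

\begin{table}[t]
\centering\footnotesize
\caption{Tolerable range of $\bw$ for $n=2$.}
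\label{tab2}
\begin{tabular}{cccccc}
\hline
$\Lambda$ & $1$ & $3$ & $10$ & $100$ & $\infty$\\
\hline
$\rho_-$ & $0.264$ & $0.216$ & $0.110$ & $0.0145$ & $0$\\
$\rho_+$ & $3.78$ & $4.44$ & $6.21$ & $8.55$ & $9$\\
$\kappa^*$ & $14.3$ & $20.6$ & $56.5$ & $590$ & $\infty$\\
\hline
\end{tabular}
\end{table}

The simulations of \cite{CHZ} use $k_1=k_2=4$, $\omega_o=10^4$ and $\phi_1=\phi_2=3$. To two significant digits, the range is $(3.0\times10^{-4},\,9.0)$ for $\phi_3=1$ and $(6.0\times10^{-4},\,18)$ for $\phi_3=0.5$. Halving $\phi_3$ thus doubles both endpoints and leaves the gain ratio at $3.0\times10^4$. Meanwhile the bandwidth ratio rises from $5.0\times10^3$ to $7.8\times10^3$. Doubling $\bar b$ would cover nearly the same true gains without this increase.

\section{Conclusion}

For an integrator chain with a constant uncertain gain, the stable range of linear ADRC is limited by the spread of the assigned poles. For $n=2$, the largest gain ratio is explicit and is attained by the bandwidth parameterization. For every $n\geq2$, the spread needed for a given gain ratio has been determined up to absolute constants. In particular, no tuning retains a fixed interval of the high-gain range as $n$ grows unless its bandwidth ratio grows at least like $n^2$.

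\section{Appendix}

Multiplying $P$ by a nonzero constant, or $s$ by a positive constant, changes neither $I(P)$ nor $\Lambda(P)$. The reversal $P^\#(s)=s^{2n+1}P(1/s)$ satisfies
\[
(P^\#)_\rho=\rho\,(P_{1/\rho})^\# ,
\]
so it has the same gain ratio and bandwidth ratio as $P$. The following classical facts are used.

(F1). Consider a continuous family of polynomials of fixed degree over a connected parameter set, with no roots on the imaginary axis. If one member is Hurwitz, then all are.

(F2). A monic real Hurwitz polynomial has positive coefficients $c_j$, and $c_jc_{j+1}\geq c_{j-1}c_{j+2}$. These differences are minors of the Hurwitz matrix, which is totally nonnegative \cite{Asner}.

(F3). (Hermite--Biehler \cite{RS}.) Let $h_0,h_1$ be real polynomials with $h_0(0)h_1(0)>0$ and $\deg h_0-\deg h_1\in\{0,1\}$. Then $h_0(-s^2)+sh_1(-s^2)$ is Hurwitz if and only if the zeros of $h_0,h_1$ are positive, simple and strictly interlacing, the smallest belonging to $h_0$. Consequently, for a Hurwitz polynomial of odd degree, the even part divided by the odd part equals $\sum_j\gamma_j/(s-\ii\Omega_j)$ with real $\Omega_j$ and $\gamma_j>0$.

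(F4). If all $p_i$ are positive and $t_j=a_{j-1}/a_j$, then $(2n+2-j)t_j/j$ is nondecreasing for $1\leq j\leq2n+1$ (Newton's inequalities). In particular, the coefficients are log-concave, as they are for any polynomial with only negative roots.

(F5). A mode of a sum of independent Bernoulli variables differs from its mean by at most $1$ \cite{Darroch}.

\medskip
{\bf Proof of Lemma~\ref{Lchar}.}
After $u$ is substituted in (\ref{adrc}), $\hat f$ no longer appears on the right side of any differential equation. The controller matrix thus has a zero column, and its characteristic polynomial is $sD(s)$ with $D$ monic of degree $n$. The transfer function from $y$ to $\bar bu$ is $-N/(sD)$ with $\deg N\leq n$. The closed-loop characteristic polynomial is therefore $s^{n+1}D+\rho N$. For $\rho=1$ it equals $P_KP_L$ by the separation principle. Hence $N=P^-$ and $s^{n+1}D=P^+$.

The transfer function from $g$ to $y$ is $sD/P_\rho$, which is $s^{-n}$ for $\rho=0$. For $\rho\neq0$, a common root of $sD$ and $P_\rho$ is a root of $N$, hence of $P$, and so has negative real part. Thus, if $P_\rho$ is not Hurwitz, the transfer function has a pole in the closed right half-plane. If this pole is $\pm\ii\Omega$, the input $\cos\Omega t$ is resonant. Otherwise $g=1$ gives an unbounded output.
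\hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T1}.}
The fourth Hurwitz determinant of $P_\rho$ is $\rho$ times
\begin{equation}\label{quad}
(a_3a_4-\rho a_2a_5)(\rho a_1a_2-a_0a_3)-\rho(a_1a_4-a_0a_5)^2 .
\end{equation}
For $\rho>0$, the determinant is positive if $P_\rho$ is Hurwitz, and by Orlando's formula it vanishes if $P_\rho$ has an imaginary root. The quadratic (\ref{quad}) is concave, negative at $0$ and positive at $1$. By (F1), its roots are $\rho_-$ and $\rho_+$. Vieta's formulas give
\[
\sqrt\kappa+\frac1{\sqrt\kappa}=W(\xi,\eta):=\frac1{\sqrt\xi}\Big(\xi+1-\frac{(\xi-1)^2}{\eta}\Big),
\]
where
\begin{align*}
\xi&=\frac{a_1a_4}{a_0a_5}=\Big(\sum_ip_i\Big)\Big(\sum_i\frac1{p_i}\Big),\\
\eta&=\frac{a_2a_3}{a_0a_5}=\Big(\sum_{i<j}p_ip_j\Big)\Big(\sum_{i<j}\frac1{p_ip_j}\Big).
\end{align*}
Multiplying the inequalities (F2) for $j=1$ and $j=3$ shows that $\xi\geq1$.

Scale so that $1\leq|p_i|\leq\Lambda$. Replacing every $p_i$ by $|p_i|$ decreases neither $\xi$ nor $\eta$. Both are then convex in each variable separately, so each is maximal at a point of $\{1,\Lambda\}^5$. According as the five values split as $5+0$, $4+1$ or $3+2$, the pair $(\xi,\eta)$ is $(25,100)$, $(4z+17,\,24z+52)$ or
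\[
(\xi^*,\eta^*)=(6z+13,\;3z^2+24z+40).
\]
Since $z\geq2$, the last pair, which belongs to $\bw$, is largest in both coordinates. The function $W$ is nondecreasing in $\eta$, and
\[
\frac{\partial W}{\partial\xi}=\frac{\xi-1}{2\xi^{3/2}}\Big(1-\frac{3\xi+1}{\eta}\Big).
\]
As $\eta^*>3\xi^*+1$, it follows that $W(\xi,\eta)\leq W(\xi,\eta^*)\leq W(\xi^*,\eta^*)$. This proves the optimality and (\ref{exact}). The bracket in (\ref{exact}) is $\xi^*-11+O(1/\Lambda)$, and squaring gives the expansion of $\kappa^*$.
\hfill$\square$

\medskip
{\bf Proof of Proposition~\ref{P1}.}
Let
\[
F=\frac{s^{n+1}D+\rho_2N}{s^{n+1}D+\rho_1N},
\]
and let $\mathcal D$ be the complement of $\{\operatorname{Re}s\leq0,\ |s|\leq R\}$ in the Riemann sphere. If $F(s)=-\mu\leq0$, then $s$ is a root for the gain $(\rho_2+\mu\rho_1)/(1+\mu)\in[\rho_1,\rho_2]$. Hence $F$ is holomorphic on $\mathcal D$ and omits $(-\infty,0]$ there. Also $F=1+O(s^{-n-1})$ at infinity. Thus
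\[
\psi=\frac{\sqrt F-1}{\sqrt F+1}
\]
maps $\mathcal D$ into the unit disc and vanishes to order at least $n+1$ at infinity.

The map $\zeta=(\ii R-s)/(\ii R+s)$ takes $\mathcal D$ onto the sector $0<\arg\zeta<3\pi/2$. So $\zeta^{2/3}$ maps $\mathcal D$ conformally onto the upper half-plane. It sends $\infty$ to $e^{2\pi\ii/3}$ and $1$ to $e^{2\ii\beta}$, where $\beta=\frac23\arctan(1/R)$. The pseudo-hyperbolic distance between these points is
\[
\frac{\sin(\pi/3-\beta)}{\sin(\pi/3+\beta)}=\frac{\sqrt3-\tan\beta}{\sqrt3+\tan\beta}\leq e^{-2\beta/\sqrt3}.
\]
The Schwarz lemma gives $|\psi(1)|\leq e^{-2(n+1)\beta/\sqrt3}$, and therefore
\[
0<F(1)\leq\coth^2\big((n+1)\beta/\sqrt3\big).
\]
Stability implies $N(0)\neq0$, so $F=\rho_2/\rho_1+O(s^{n+1})$ at the origin. Since all roots have modulus at least $1/R$, the same argument applies to $\rho_2/(\rho_1F(1/s))$. Multiplying the two bounds at $s=1$ proves the claim.
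\hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T2}.}

\textbf{Part (a).} We first show that a stable $P_\rho$ has no root far from the assigned poles. Suppose that all $|p_i|\leq1$ and that $P_\rho=\sum_jc_js^{2n+1-j}$ is Hurwitz, with $c_0=1$. For $j\leq n$, $c_j$ is a coefficient of $P$, so $c_j\leq\binom{2n+1}{j}\leq4^n$. By (F2), $c_{j+2}/c_j$ is nonincreasing in $j$. With $m=\lfloor n/2\rfloor$, this gives
\[
c_{j+2}/c_j\leq c_{2m}^{1/m}\leq4^{n/m}\leq64,\qquad j\geq n-1 .
\]
Hence $0<c_{n+i}\leq4^n8^{i+1}$ for $1\leq i\leq n+1$. The same bound holds for the coefficients of $P=P_1$. For $|s|\geq16$ and $n\geq2$,
\begin{align*}
\frac{|P_\rho(s)-P(s)|}{|s|^{2n+1}}&\leq\sum_{i\geq1}\frac{4^n8^{i+1}}{16^{n+i}}=\frac8{4^n}\\
&<\Big(\frac{15}{16}\Big)^{2n+1}\leq\frac{|P(s)|}{|s|^{2n+1}} .
\end{align*}
Thus the roots of $P_\rho$ have modulus less than $16$.

Now scale so that $\Lambda^{-1/2}\leq|p_i|\leq\Lambda^{1/2}$, and apply this estimate to $P$ and $P^\#$. It shows that Proposition~\ref{P1} applies with $R=16\sqrt\Lambda$ to every compact subinterval of $I(P)$. Since $R\geq16$,
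\[
\frac{2}{3\sqrt3}\arctan\frac1R\geq\frac{2}{3\sqrt3}\cdot\frac{767}{768R}\geq\frac1{42\sqrt\Lambda},
\]
and (\ref{ua}) follows.

\textbf{Part (b).} For $\rho\in I(P)$, (F2) with $j=n-1$ and $j=n+1$ gives
\[
\frac{a_{n-2}a_{n+1}}{a_{n-1}a_n}\leq\rho\leq\frac{a_{n+1}a_{n+2}}{a_na_{n+3}} .
\]
Hence, for either parity of $n$,
\begin{equation}\label{Z}
\kappa(P)\leq Z:=\frac{a_{n-1}}{a_{n-2}}\cdot\frac{a_{n+2}}{a_{n+3}} .
\end{equation}

Let $n$ be even, and scale so that $\min|p_i|=1$. Then $P/a_0$ is the product of one factor $1+\alpha s$ with $0\leq\alpha\leq1$, and $n$ factors $1+\alpha s+\gamma s^2$ with $0\leq\gamma\leq1$ and $0\leq\alpha\leq1+\gamma$. Each factor is a convex combination of those among $1$, $1+s$, $1+s^2$, $(1+s)^2$ whose degree does not exceed its own. So $P/a_0$ is a convex combination of polynomials
\[
Q=(1+s)^i(1+s^2)^j,\qquad i+2j\leq2n+1 .
\]
We claim that the coefficient of $s^{n-2}$ in $(2n+1)Q-Q'$ is nonnegative. If $i=0$, this holds because $Q'$ is odd and $n-2$ is even.

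If $i\geq1$, then in fact $Q'\leq(\deg Q)Q$ coefficientwise. By the product rule, this property passes to products of polynomials with nonnegative coefficients. It holds for $1+s$. It also holds for $(1+s)(1+s^2)^j$, whose coefficients of $s^{2h}$ and $s^{2h+1}$ both equal $\binom jh$, because $2h+1\leq2j+1$ and $2h\binom jh=2(j-h+1)\binom j{h-1}$. The claim follows.

Thus $(n-1)a_{n-1}\leq(2n+1)a_{n-2}$. Undoing the scaling, and applying the result also to $P^\#$, gives
\[
\frac{a_{n-1}}{a_{n-2}}\leq\frac{2n+1}{(n-1)\min|p_i|},\quad
\frac{a_{n+2}}{a_{n+3}}\leq\frac{2n+1}{n-1}\max|p_i| .
\]
Together with (\ref{Z}), this proves (\ref{ub}).

\textbf{Part (c).} Scale so that $1\leq p_i\leq\Lambda$. Dividing $(s+1)(s+\Lambda)$ by each $s+p_i$ yields
\[
(s+1)(s+\Lambda)P'=\big((2n+1)s+c\big)P-\sum_i\frac{\mu_iP}{s+p_i},
\]
where $c$ is a constant and $\mu_i=(p_i-1)(\Lambda-p_i)\geq0$. Let $d_{ij}$ be the coefficient of $s^j$ in $P/(s+p_i)$, and set $t_0=0$ and $1/t_{2n+2}=0$. Comparing coefficients of $s^j$, $0\leq j\leq2n+1$, gives
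\begin{multline}\label{rec}
(2n+2-j)t_j-\frac{\Lambda(j+1)}{t_{j+1}}\\
=(1+\Lambda)j-c+\sum_i\frac{\mu_id_{ij}}{p_id_{ij}+d_{i,j-1}} .
\end{multline}
The last sum is nonincreasing in $j$ by log-concavity. Subtracting (\ref{rec}) at $j=n-2$ from (\ref{rec}) at $j=n+3$, we obtain
\begin{multline*}
(n-1)\Big(t_{n+3}+\frac{\Lambda}{t_{n-1}}\Big)-(n+4)\Big(t_{n-2}+\frac{\Lambda}{t_{n+4}}\Big)\\
\leq5(1+\Lambda).
\end{multline*}
Put $\theta=(n-2)(n+3)/(n-1)^2\in[0,2)$. By (F4),
\[
(n+4)t_{n-2}\leq(n-1)\theta t_{n-1},\quad \frac{n+4}{t_{n+4}}\leq\frac{(n-1)\theta}{t_{n+3}},
\]
where all sides vanish for $n=2$. Since $Z=t_{n+3}/t_{n-1}$,
\[
\Big(t_{n+3}+\frac\Lambda{t_{n-1}}\Big)\Big(1-\frac\theta Z\Big)\leq\frac{5(1+\Lambda)}{n-1}.
\]
If $Z\leq\theta$, (\ref{uc}) follows from (\ref{Z}). Otherwise, bound the first factor below by $2\sqrt{\Lambda Z}$ and square. This gives
\[
Z-2\theta\leq\frac{25(1+\Lambda)^2}{4\Lambda(n-1)^2}\leq\frac{25(\Lambda+3)}{4(n-1)^2},
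\]
which proves (\ref{uc}).
\hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T3}.}

\textbf{Part (a).} Normalize $\bw$ to $P=(s+1)^n(1+s/\Lambda)^{n+1}$. With $w=1/s$,
\[
P^-(s)=\sum_{j=0}^n\binom{n+1}{j}\Lambda^{-j}s^{n+j}\sum_{h=j}^n\binom nhw^h .
\]
The inner sum is a Taylor remainder of $(1+w)^n$. For imaginary $w$ and $0\leq t\leq1$, we have $1\leq|1+tw|\leq|1+w|$. The integral form of the remainder therefore bounds the inner sum by $\binom nj|w|^j|1+w|^n$. Put $\sigma=(n+1)/\sqrt\Lambda$. On the imaginary axis $|s+1|^n\leq|P(s)|$, so
\[
\Big|\frac{P^-}{P}\Big|\leq\sum_j\binom{n+1}j\binom nj\Lambda^{-j}\leq\sum_j\frac{\sigma^{2j}}{(j!)^2}\leq\cosh2\sigma .
\]
By (F1), $P_\rho=P+(\rho-1)P^-$ is Hurwitz for $|\rho-1|<1/\cosh2\sigma$. The endpoints of this interval have ratio $\coth^2\sigma$.

\textbf{Notation for (b) and (c).} Let $m=\lceil n/2\rceil$. With $v=m^2\sin^2(\vartheta/2)$, $0\leq\vartheta\leq\pi$, the formulas
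\[
G(v)=\cos m\vartheta,\quad U(v)=\frac{\sin m\vartheta}{m\sin\vartheta},\quad \chi(v)=\frac{1-G(v)}{2v}
\]
define polynomials of degrees $m$, $m-1$ and $m-1$, all equal to $1$ at $v=0$. The inequality $|\sin mt|\leq m|\sin t|$ gives $|U|\leq1$ and $0\leq\chi\leq1$ on $[0,m^2]$. Put $v_j=m^2\sin^2(j\pi/(2m))$. Then $1\leq v_1<\dots<v_m=m^2$ and $G(v_j)=(-1)^j$, and $\chi>0$ on $[0,1]$.

\textbf{Part (b).} Here $n=2m-1$ and $m\geq2$. Let $\epsilon=m^4/\Lambda^2<1/\kappa_0$ and
\[
Q_\rho(v)=v^{m-1}\big(\rho\,\chi(\epsilon/v)-v\chi(v)\big).
\]
This polynomial has degree $n$, and $\rho$ multiplies exactly its terms of degree less than $m$.

Let $\epsilon<\rho<1$. We have $0<\chi(\epsilon/v_j)\leq1$, and $v_j\chi(v_j)$ equals $1$ for odd $j$ and $0$ for even $j$. Hence $Q_\rho(v_j)$ has sign $(-1)^j$. Likewise, $Q_\rho(\epsilon/v_j)$ has the sign of $\rho v_j\chi(v_j)-\epsilon\chi(\epsilon/v_j)$, which is $(-1)^{j+1}$. The signs thus alternate along the $2m$ points
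\[
\epsilon/v_m<\dots<\epsilon/v_1<v_1<\dots<v_m .
\]
So $Q_\rho$ has $n$ simple zeros, all in $(\epsilon/m^2,m^2)$.

Choose $\rho_0$ such that $J=[\rho_0,\kappa_0\rho_0]\subset(\epsilon,1)$. By compactness, if $\tau<1$ is close to $1$, the zeros of $Q_\rho(v)$ and $Q_\rho(\tau v)$ interlace as in (F3) for all $\rho\in J$. Then
\[
\Pi_\rho(s)=Q_\rho(-s^2)+sQ_\rho(-\tau s^2)
\]
is Hurwitz for $\rho\in J$. It has degree $2n+1$, and $\rho$ multiplies exactly its terms of degree at most $n$. Thus $P=\Pi_{\rho_0}$ satisfies $P_\rho=\Pi_{\rho\rho_0}$, and $\kappa(P)\geq\kappa_0$. As $\tau\to1$, $P$ tends to $(1+s)Q_{\rho_0}(-s^2)$, whose root moduli lie in $(\sqrt\epsilon/m,m)$. Hence $\Lambda(P)\leq m^2/\sqrt\epsilon=\Lambda$ for $\tau$ close to $1$.

\textbf{Part (c).} Here $n=2m$. Put $V=G-vU$. The polynomial identity $G^2+4v(1-v/m^2)U^2=1$ gives
\begin{equation}\label{pell}
(V+vU)^2+4vU^2\geq1,\qquad v\geq0 .
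\end{equation}
On $[0,1/16]$ we have $G\geq1-2v\geq7/8$, so $m\vartheta<\pi/2$ there. Hence
\begin{equation}\label{small}
0<U\leq1,\quad \tfrac12\leq V\leq1\qquad\text{on }[0,\tfrac1{16}].
\end{equation}
At $v=m^2$, $(-1)^mG=(-1)^{m-1}U=1$, and all zeros of $G$ and $U$ lie in $(0,m^2)$. Therefore
\begin{equation}\label{large}
(-1)^mV(v)\geq1,\qquad v\geq m^2 .
\end{equation}
The zeros of $U$ are $v_1,\dots,v_{m-1}$, where $V(v_j)=(-1)^j$, and $V(0)=1$. By (\ref{large}) and (F3), the polynomial
\[
H(s)=V(-s^2/R^2)+\tfrac s2\,U(-s^2/R^2),\qquad R\geq4,
\]
is Hurwitz of degree $n$. Define
\[
P_\rho(s)=s^n\big(sH(s)+\rho H(1/s)\big).
\]
This has the form (\ref{Prho}) with $P=P_1$, and $P^\#=P$.

\emph{Step 1: there is no imaginary root if $16/R^2\leq\rho\leq R^2/16$.} Suppose that $P_\rho(\ii\Omega)=0$. Since $P_\rho(0)\neq0$, reversal and conjugation allow us to assume $\Omega\geq1$. Put $v=\Omega^2/R^2$ and $v'=1/(\Omega R)^2\leq1/16$. The real and imaginary parts give
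\begin{equation}\label{parts}
\Omega^2U(v)=2\rho V(v'),\qquad 2\Omega^2V(v)=\rho U(v').
\end{equation}
By (\ref{small}), $0<vU(v)\leq1/8$ and $0<V(v)\leq U(v)/2$. Moreover $U(v)\leq1$, which is known for $v\leq m^2$ and follows from $vU\leq1/8$ otherwise. The left side of (\ref{pell}) is then at most $25/64+1/2<1$, a contradiction.

\emph{Step 2: $P$ is Hurwitz for large $R$.} We have $|H(\ii\Omega)|^2=V^2+R^2vU^2/4$. For $v\leq m^2$, (\ref{pell}) gives $1\leq2V^2+(2m^2+4)vU^2$. Together with (\ref{large}), this shows that $|H|\geq1/2$ on the imaginary axis once $R^2\geq4m^2+8$. The maximum principle for $1/H$ extends this bound to the closed right half-plane.

As $R\to\infty$, $H\to1+s/2$ locally uniformly, so eventually $|H(1/s)|\leq2$ for $|s|\geq1$. A root of $P$ in the closed right half-plane then has $|s|\leq4$ and, by reversal, $|s|\geq1/4$. On this compact set, $s^{1-n}P$ converges uniformly to $(s+1)(s^2+s+1)/2$, which has no zero there. So $P$ is Hurwitz for large $R$.

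The pairs $(R,\rho)$ of Step 1 form a connected set. By (F1), $P_\rho$ is Hurwitz for all of them. Hence $\kappa(P)\geq R^4/256$ for every $R\geq4$.

\emph{Step 3: the size of the poles.} By (F3), every root $s$ of $P$ satisfies $\sum_j\gamma_j/(s-\ii\Omega_j)=-1$, where the $\ii\Omega_j$ are the zeros of the odd part. Hence
\[
|s|\leq\max_j|\Omega_j|+\sum_j\gamma_j .
\]
Each nonzero $\Omega_j$ satisfies the second equation of (\ref{parts}) with $\rho=1$. By (\ref{small}) and (\ref{large}), this forces $|\Omega_j|<mR$. If $g_0,u_0>0$ are the leading coefficients of $G(-v)$ and $U(-v)$, then
\[
\sum_j\gamma_j=\frac{a_{2n}}{a_{2n+1}}=\frac{R^2u_0}{2(g_0+u_0)}\leq\frac{R^2}{2}.
\]
Since $P^\#=P$, it follows that
\[
\Lambda(P)\leq(mR+R^2/2)^2\leq2m^2R^2+R^4/2 .
\]
The choice $R=4\kappa_0^{1/4}$ completes the proof.
\hfill$\square$

\medskip
{\bf Proof of Corollary~\ref{C1}.}
By Theorems~\ref{T2}(a) and \ref{T3}(a), the infimum in each class lies between
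\[
\max\Big\{1,\frac{(n+1)^2}{42^2\artanh^2\kappa_0^{-1/4}}\Big\}
\]
and $\max\{1,(n+1)^2/\artanh^2\kappa_0^{-1/2}\}$. For $\alpha\in\{1/4,1/2\}$, $\artanh\kappa_0^{-\alpha}$ is comparable to $\ell$ on $(1,2]$ and to $\kappa_0^{-\alpha}$ on $[2,\infty)$. This settles $\kappa_0\leq2$. For $\kappa_0\geq2$, it gives a lower bound of order $n^2\sqrt{\kappa_0}$ and an upper bound of order $n^2\kappa_0$.

The first row now follows from Theorem~\ref{T3}(b). The second follows from Theorem~\ref{T3}(c) and from $\Lambda\geq\kappa_0/25$, which is implied by (\ref{ub}). In the last two rows, the bounds above are comparable for $\kappa_0\leq8$. For $\kappa_0\geq8$, (\ref{uc}) gives $\Lambda\geq(n-1)^2\kappa_0/50$.
\hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{T4}.}

\textbf{Sufficiency.} Let $P=\bw$ and $x=\sqrt\Lambda$. On the imaginary axis, $|P(s)|\geq\Lambda(1+\Lambda)^n|s|^n$. Also $P(x)/x^n\leq2\Lambda(1+x)^{2n}$, so
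\[
(|s|/x)^nP(x)\leq2q^{-n}|P(s)| .
\]
Since the coefficients are positive, the left side bounds $|P^-(s)|$ for $|s|\geq x$ and $|P^+(s)|$ for $|s|\leq x$. Thus $|P^-|\leq3q^{-n}|P|$ on the whole axis, and (F1) gives the first claim.

\textbf{Necessity.} Scale so that the numbers $z_i=(1-p_i)/(1+p_i)$ sum to zero. Then $\pi_j=a_j/P(1)$ is the distribution of a sum of independent Bernoulli variables with success probabilities $(1+z_i)/2$. Its mean is $n+1/2$, so by (F5) it has a mode at $n$ or $n+1$. Inequality (\ref{rate}) is invariant under $\rho\mapsto1/\rho$. By reversal, we may therefore assume that $n$ is a mode. Then $\pi_n\geq1/(2n+2)$, and (F4) gives $\pi_0\leq\dots\leq\pi_n$ and $\pi_{n-2}\leq(1-1/n)\pi_n$.

Let $s=e^{\ii\vartheta}$ with $\vartheta=\arccos(1/n)\in[\pi/3,\pi/2)$, and set $\pi_{-1}=0$. Summation by parts gives
\[
\frac{(s-1)P^-(s)}{s^{n+1}P(1)}=\sum_{j=0}^n(\pi_j-\pi_{j-1})(1-s^{j-n-1}).
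\]
Every term has nonnegative real part. The last two contribute at least $(\pi_n-\pi_{n-2})/2\geq1/(4n(n+1))$. As $|s-1|\leq\sqrt2$,
\begin{equation}\label{num}
|P^-(s)|\geq P(1)/(9n^2).
\end{equation}

The $z_i$ lie in an interval $[-\tanh\alpha,\tanh\alpha']$ with $\alpha,\alpha'\geq0$ and $\alpha+\alpha'\leq\frac12\ln\Lambda$. Summing $(z_i+\tanh\alpha)(\tanh\alpha'-z_i)\geq0$ and using the concavity of $\ln\tanh$, we get
\[
\frac1{2n+1}\sum_iz_i^2\leq\tanh\alpha\tanh\alpha'\leq\tanh^2\frac{\ln\Lambda}{4}=2q-1 .
\]
Moreover,
\[
\frac{|s+p_i|^2}{(1+p_i)^2}=\frac{1+z_i^2}{2}+\frac{1-z_i^2}{2n}\leq\frac{1+z_i^2}{2}\Big(1+\frac1n\Big).
\]
The inequality between the arithmetic and geometric means now yields
\begin{equation}\label{den}
|P(s)|\leq\big(q(1+1/n)\big)^{n+1/2}P(1)\leq3q^nP(1).
\end{equation}

Finally, let $\rho\in I(P)$. As in the proof of Proposition~\ref{P1}, $P_\rho/P$ omits $(-\infty,0]$ on the right half-plane. So $h=\sqrt{P_\rho/P}$ maps that half-plane into itself, and $0<h(1)^2\leq\max\{1,\rho\}$. By the Schwarz lemma,
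\[
|h(s)|\leq\frac{1+\sin\vartheta}{\cos\vartheta}\,h(1)\leq2n\,h(1).
\]
Combining this with (\ref{num}) and (\ref{den}) gives
\[
\frac{|\rho-1|}{27n^2q^n}\leq|h(s)^2-1|\leq(4n^2+1)\max\{1,\rho\},
\]
which implies (\ref{rate}) for $n\geq2$.
\hfill$\square$

\end{document}
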